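# Nearly Linear Convergence of Escort Policy Gradient with Learning Rates Fixed in Advance

Claude

*Autonomous unpublished manuscript*

## Abstract

The escort transform was proposed as a policy parameterization that avoids the plateaus of the softmax. However, its $O(1/t)$ guarantee contains an unquantified constant that depends on the whole optimization trajectory. We remove this constant and improve the dependence on accuracy exponentially, changing only the learning rates. For each escort exponent $p\in(1,2)$, we construct a random schedule that is drawn before the run and uses no knowledge of rewards or transitions. With high probability, exact escort policy gradient is then $\epsilon$-optimal after $O(\log(1/\epsilon)(\log\log(1/\epsilon))^3)$ iterations in any finite discounted MDP. The constants are polynomial in the problem parameters and involve no action gap. The initial policy enters only through a double logarithm. Two negative results complement this bound: (1) every schedule fixed in advance needs $\Omega(\log(1/\epsilon))$ iterations, and (2) for $p=2$, no learning rates give an action-count-independent rate better than $1/t^2$.

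## 1 Introduction

The speed of policy gradient in a Markov decision process (MDP) depends on how parameters are mapped to probabilities. With the softmax, gradient ascent converges globally [1] but can take exponential time [7]. Mei et al. [14] proposed using the *escort* transform,
$$\pi_\theta(a|s)=|\theta(s,a)|^p/\|\theta(s,\cdot)\|_p^p .$$
For $p\ge2$, $S$ states and $K$ actions, their main theorem [14, Theorem 3] bounds the sub-optimality of escort policy gradient (EPG) by
$$\frac{20K^{2/p}S}{c^{2-2/p}(1-\gamma)^6\,t}\left\|\frac{d^{\pi^*}_\mu}{\mu}\right\|_\infty^2\left\|\frac1\mu\right\|_\infty,\qquad c=\inf_{s,t}\pi_{\theta_t}(a^*(s)|s).\tag{1}$$
This rate is sublinear, and no explicit lower bound on $c$ is given. The theorem is also stated for $p=1$, where $c$ disappears, but that case is incorrect (Remark 1). The range $1<p<2$ is not covered.

We first examine what learning rates can achieve. Bounded rates need $\Omega(1/\epsilon)$ iterations in the worst case, and arbitrary rates fixed in advance need $\Omega(\log(1/\epsilon))$.

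Next we show that the second bound is attained, up to $\log\log$ factors, for every $1<p<2$ and every finite MDP. To our knowledge, this is the first guarantee for unregularized policy gradient, without projections or natural gradient steps, that combines non-adaptive learning rates, polynomial constants and polylogarithmic dependence on $1/\epsilon$.

Finally we explain the mechanism. For $1<p<2$, the parameters of bad actions oscillate around zero. These oscillations can be synchronized, so that one step nearly removes all the bad actions at once, whatever their advantages.

## 2 Illustrating the Limits of Learning Rates

Consider an MDP with $S$ states, $K\ge2$ actions, rewards in $[0,1]$ and discount $\gamma\in[0,1)$. The initial state distribution $\mu$ satisfies $\mu_{\min}:=\min_s\mu(s)>0$. Write $\pi_t=\pi_{\theta_t}$. Let $V_t$, $Q_t$ and $A_t=Q_t-V_t$ be its value, action-value and advantage functions. Its discounted state distribution from $\mu$ is $d_t$, and $d_t(s)\ge(1-\gamma)\mu_{\min}$.

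We study the update of [14, Algorithm 1 and Lemma 5], with the norm scaling used there:
$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t\|\theta_t(s,\cdot)\|_p^2\,\frac{\partial V_t(\mu)}{\partial\theta_t(s,a)},\qquad \frac{\partial V_t(\mu)}{\partial\theta_t(s,a)}=\frac{p\,d_t(s)}{1-\gamma}\frac{\pi_t(a|s)}{\theta_t(s,a)}A_t(s,a).\tag{2}$$
The derivative at a zero coordinate is zero. At each state, the gradient is orthogonal to $\theta_t(s,\cdot)$. Eq. (1) uses a constant $\eta_t$. We call a positive, possibly random sequence $(\eta_t)$ *oblivious* if it is drawn before the run from a law that does not depend on the rewards or transitions.

**Illustration** With two actions and reward gap $\Delta$, Eq. (2) rotates $\theta$ in the plane. Rates much smaller than $1/\Delta$ barely turn it. Rates much larger than $1/\Delta$ turn it by almost a right angle, which only exchanges the two probabilities. An oblivious schedule must therefore visit every scale.

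**Theorem 1** (Lower bounds). *Let $p\ge1$, $\epsilon\le1/5$ and $\phi_p=\arctan(3^{1/p})-\arctan 1$. Consider one state with $\gamma=0$, $r=(\Delta,0)$ and $\theta_1=(1,1)$.*

*(a) If all $\eta_t\le\bar\eta$ and $\Delta=5\epsilon$, reaching an $\epsilon$-optimal policy takes at least $\phi_p/(30p\bar\eta\epsilon)$ updates.*

*(b) Suppose that, for every $\Delta\in(0,1]$, an oblivious schedule reaches an $\epsilon$-optimal policy within $T$ updates with probability at least $1/2$. Then $T\ge\frac{\phi_p}{24}\log\frac1{4\epsilon}$.*

For $p=2$, the classical polynomial argument for Krylov methods gives a further obstruction.

**Proposition 1.** *Let $p=2$. For every $T$ there is a one-state problem with $2(T+1)$ actions on which, from the uniform policy, $T$ updates with any learning rates leave sub-optimality at least $3/(16(T+1)^2)$.*

**Remark 1** (The case $p=1$). Take one state, $\gamma=0$, $r=(1,0)$ and constant $\eta>0$. Positive odds $o=\pi(2)/\pi(1)$ evolve by $o\mapsto|o-\eta|/(1+\eta o)$. This map tends to $\eta$ as $o\downarrow0$, so the odds can converge to zero only by hitting it. The map is at most two-to-one, so this happens for only countably many initial policies. Hence the discrete-time $p=1$ claims in [14, Theorems 2 and 3] fail.

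**Existing improvements** The closest work is that of Liu, Chen and Wei [8]. For $p=2$ they sharpen Eq. (1) and prove a linear rate. That rate depends on the smallest action gap and begins after a burn-in governed by an analogue of $c$. For the softmax, linear rates are known with learning rates computed from the iterates [10, 11, 12]. Labbi et al. [6] obtain explicit bounds, polynomial in $1/\epsilon$, for a regularized stochastic method. Mei and Osband [13] modify the gradient and obtain an asymptotic $O(1/t)$ rate.

## 3 An Oblivious Schedule for Escort Policy Gradient

Let $\pi_{\min}=\min_{s,a}\pi_1(a|s)$, and define
$$\psi=\frac{2-p}{2(p-1)},\qquad \kappa=\frac1{\mu_{\min}(1-\gamma)^3}\left(\frac{K^2}{\mu_{\min}(1-\gamma)^4}\right)^{\psi}.$$

**Theorem 2.** *Let $p\in(1,2)$ and $\alpha\in(0,1)$. The oblivious schedule of Appendix A depends only on $(p,K,\gamma,\mu_{\min},\pi_{\min},\alpha)$. For every MDP and every initialization with $\pi_{\min}>0$, the following holds with probability at least $1-\alpha$, simultaneously for all $\epsilon\in(0,1)$:*
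$$\|V^*-V_t\|_\infty\le\epsilon\qquad\text{for all }\ t\ge C_p\,(\kappa\Lambda^2+\Lambda^3)\,\log\frac4{(1-\gamma)\epsilon}.$$
*Here $C_p$ depends only on $p$, and*
$$\Lambda=\log\left(\frac{K\log(e/\pi_{\min})}{(1-\gamma)\mu_{\min}\,\alpha}\cdot\log\frac4{(1-\gamma)\epsilon}\right).$$

**Remark 2.** Compared with Eq. (1), the constant $c$ is gone, and $1/\epsilon$ becomes $\log(1/\epsilon)(\log\log(1/\epsilon))^3$. By Theorem 1(b), this dependence on $\epsilon$ is optimal among oblivious schedules up to the $\log\log$ factors. The polynomial factors also improve for suitable $p$. For uniform $\mu$ and $p=5/3$, we have $\kappa=K^{1/2}S^{5/4}(1-\gamma)^{-4}$.

**Remark 3.** The theorem does not extend to $p=2$. There $\psi=0$, so the bound would be polylogarithmic in $K/\epsilon$ for one-state problems, contradicting Proposition 1.

**Relationship to mirror descent** Policy mirror descent and projected policy gradient converge linearly under increasing non-adaptive rates [9, 15], with better constants than ours. Their projection or mirror step turns an arbitrarily long update into policy iteration. Eq. (2) has no such protection: a long step can carry the parameter of a bad action far past zero and make that action dominant.

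**Relationship to long steps** Mixing long and short steps is a known way to accelerate gradient descent [2, 4, 5]. Davis, Drusvyatskiy and Jiang [3] use short steps to prepare for an adaptive long step, and obtain local, nearly linear convergence under quartic growth. We borrow this division of labor. Our analysis also uses statewise improvement bounds, as in [1, 10]. The new ingredient is the way the short steps work.

## 4 Synchronization: An Underlying Explanation

This section is informal, and the proofs are in the appendix.

Take $p=3/2$ and an action with negative advantage. Up to a common scale, let $v$ be $|\theta(s,a)|^{1/2}$ divided by the weighted size of that advantage. If the weighted advantage is held fixed, a step of rescaled size $h$ acts by
$$v\mapsto v'=\sqrt{v\,|v-h|}.$$
The map is the same for every such action. For $h=2u$ and $0<v\le u$, it satisfies
$$u^2-v'^2=(u-v)^2 .$$
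So all these values of $v$ converge quadratically to the known number $u$. One further step of size $u$ then sends them all almost to zero.

This gives a cheap *guard*: a short run of steps after which the bad actions survive one long step without becoming likely. Guarded long steps can then halve the error, using rates inversely proportional to the current error.

A useful action may be suppressed along the way. Once its advantage becomes positive, however, its logarithmic deficit shrinks by the factor $p-1$ at each step. It therefore recovers in doubly logarithmic time, which is why $c$ does not appear.

## 5 Conclusion and Future Work

For $1<p<2$, learning rates alone make EPG converge globally at a nearly linear rate with polynomial constants. The result counts iterations with exact gradients and exact arithmetic. Some steps are extremely small, and we make no claim about sampled gradients or low precision. It remains open whether the $\log\log$ factors can be removed, and what the best dependence on $\mu_{\min}$ and $\gamma$ is.

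# Appendix

## A The Schedule

The following constants are used throughout:
$$q=2-p,\qquad \nu=\frac{p-1}q=\frac1{2\psi},\qquad \lambda=\Big(\frac q{1-q}\Big)^q,\qquad \omega=1+\frac q4,\qquad m=(1-\gamma)\mu_{\min},$$
$$W=2K^{q/2},\qquad \Sigma=\frac{1000}{qm(1-\gamma)},\qquad \rho=\frac{q(1-q)m}{10W},\qquad X=\frac{K\log(e/\pi_{\min})}{m\alpha}.$$

The schedule consists of stages $k=0,1,\dots$. In stage $k$, set
$$\delta=\frac{2^{-k}}{1-\gamma},\qquad E=((k+2)X)^{C_0},\qquad L=\log E,\qquad n=2\lceil8L/q\rceil,\qquad R=E\max(\lambda,1/\lambda)^n,$$
$$\beta=\frac1n\left(\frac{(1-\gamma)^2}{1600KW\Sigma}\right)^{\psi},\qquad H=\frac\beta{10W},\qquad \tau=\beta4^{-k/\nu},\qquad g_0=e^{-E^2},\qquad \sigma=e^{-E^3}.$$
Define levels $u_0=R^{-12/q}$ and $u_{i+1}=u_i^\omega$. Let $I$ be the first index with $2^kWRu_I\le\tau$, and write $u_*=u_I$.

**Choice of $C_0$** The notation $O(\cdot)$ hides constants that depend only on $p$, and not on $C_0$. Since $(k+2)X\ge4$, any fixed polynomial in $(k+2)XL$ is at most $E$ when $C_0$ is large, uniformly in $k$ and $X$. We use this for finitely many polynomials and fix $C_0=C_0(p)\ge2$ accordingly. In particular, $E$ exceeds any required constant, $1/H\le E$, and $Ru_0\le R^{-11}\le E^{-11}$.

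We specify nominal steps $\bar h_t$. The learning rates are
$$\eta_t=\frac{(1-\gamma)h_t}{p\,\delta},\qquad h_t=\xi_t\bar h_t,$$
where the $\xi_t$ are independent and uniform on $[1-\sigma,1]$. The *length* of a list of steps is the sum of its nominal steps.

**Definition 1.** The *block* $\mathsf B(u)$ at level $u$ consists of the $n$ steps $u\lambda^j/(1-q)$, $j=0,\dots,n-1$, followed by the step $u\lambda^n(1+\sqrt u)$.

Let $i_0$ be the least integer with $\omega^{i_0}\ge2/(1-q)$. A *$g$-guard* consists of the $i_0$ blocks $\mathsf B(g),\mathsf B(g^\omega),\dots,\mathsf B(g^{\omega^{i_0-1}})$. A *$g$-guarded step* is a $g$-guard followed by one step, called the *main* step.

Each stage has four phases.

1. Run $\lceil2/(1-\gamma)\rceil$ *windows*. Each consists of $N=2\lceil200/(qm(1-\gamma)H)\rceil$ $g_0$-guarded steps of size $H$.
2. Take $g_0$-guarded steps of sizes $H_j=H(1-\rho)^j$, $j=0,1,\dots$, as long as $10WH_j>2mu_0$.
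3. Draw $J$ independently and uniformly from $\{2,\dots,\lceil E\rceil+1\}$, and put $g=u_*^{3J}$. Take the steps of $\mathsf B(u_0),\dots,\mathsf B(u_{I-1})$, each as a $g$-guarded step.
4. Run $\mathsf B(u_I),\mathsf B(u_{I+1}),\dots$ without guards, as long as the level is at least $\sigma$.

**Lemma 1** (Size of the schedule).

*(a) Every guard has $g_0\le g\le u_*^6$, and every block has level in $[\sigma,u_0]$. Consecutive blocks $\mathsf B(u),\mathsf B(u^\omega),\dots$ have total length at most $Ru$.*

*(b) Stage $k$ has $O(\kappa L^2+L^3)$ steps. Stages $0,\dots,k$ together have at most $E$ steps.*

*(c) Every step is at most $H$. In Phases 1 and 2, each guard is shorter than its main step. Each window has length at most $\Sigma$, as do Phases 2–4 together. The whole stage has length at most $4\Sigma/(1-\gamma)$.*

*Proof.* (a) We have $\log(1/u_0)=O(L)$ and $\log(1/u_*)=O(k+L)$. Thus $3(E+2)\log(1/u_*)\le E^2$, which gives the bounds on $g$. Also $g_0^{\omega^{i_0}}\ge\sigma$. Successive levels at least halve, so the total length is at most $\frac{4(n+1)}{1-q}\max(1,\lambda)^nu\le Ru$.

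(b) A guarded step costs $O(L)$ steps. Since $q/2+\psi(1+q/2)\le2\psi$, the number of guarded steps in Phase 1 is
$$O\left(\frac{WL}{m(1-\gamma)^2}\Big(\frac{KW}{m(1-\gamma)^3}\Big)^\psi\right)=O(\kappa L).$$
Phase 2 has $O(L/\rho)=O(\kappa L)$ guarded steps. Only $O(L)$ of the levels $u_i$ are at least $\sigma$, so Phases 3 and 4 take $O(L^3)$ steps. The second claim follows from the choice of $C_0$.

(c) Block steps are at most $Ru_0\le H$. A $g_0$-guard has length at most $Ru_0^6\le mu_0/(5W)$, which is below $H$ and below each $H_j$ used. A window therefore has length at most $2NH\le\Sigma$. Phase 2 has length at most $2H/\rho\le2/(qm)$, because $\beta\le1/n\le1-q$. Phases 3 and 4 have length at most $(E+1)Ru_0\le1$. Adding these bounds proves the claim. ∎

## B Proofs for Section 2

*Proof of Theorem 1.* At a point with nonzero coordinates, the gradient is
$$p\Delta\,\pi(1)\pi(2)\,\big(1/\theta(1),\,-1/\theta(2)\big).$$
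It is orthogonal to $\theta$. So update $t$ turns $\theta$ through the angle $\arctan y_t$, where
$$y_t=x_t\,(\pi_t(1)\pi_t(2))^{1-1/p},\qquad x_t=p\eta_t\Delta .$$
Consider the angular distance from $\theta$ to the two diagonals. It is invariant under quarter turns, so one update increases it by at most $\min(y_t,1/y_t)$.

This distance starts at zero. It is at most $\phi_p$ exactly when both probabilities lie in $[1/4,3/4]$, and in that region $y_t\in[3x_t/16,x_t]$. If $\Delta>4\epsilon$, an $\epsilon$-optimal policy lies outside the region. Success within $T$ updates therefore requires
$$\sum_{t\le T}\min(x_t,1/x_t)\ge\phi_p/6 .$$
This proves (a). For (b), the expectation of the sum is at least $\phi_p/12$ for every $\Delta\in(4\epsilon,1]$. Integrate against $d\Delta/\Delta$ and use $\int_0^\infty\min(x,1/x)\,dx/x=2$ to get $2T\ge\frac{\phi_p}{12}\log\frac1{4\epsilon}$. ∎

*Proof of Proposition 1.* Write $\varpi=\arccos(-1)$ and $M=T+1$. Take $\gamma=0$, $K=2M$, $\theta_1=\mathbf 1$ and $r(a)=\cos^2\frac{(2a-1)\varpi}{4K}$. The rewards are the $K$ Chebyshev nodes of $[0,1]$.

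Eq. (2) multiplies $\theta_t(a)$ by $1+2\eta_t(r(a)-V_t)$. Hence $\theta_{T+1}(a)=f(r(a))$ for a polynomial $f$ of degree at most $T$. The equally weighted Gauss–Chebyshev rules with $K$ nodes and with $M$ nodes are both exact up to degree $2M-1$. They therefore agree on $f(x)^2$ and on $xf(x)^2$. It follows that $V_{T+1}$ is a weighted average of the $M$ Chebyshev nodes. The sub-optimality is at least
$$\cos^2\frac\varpi{8M}-\cos^2\frac\varpi{4M}=\sin\frac{3\varpi}{8M}\,\sin\frac\varpi{8M}\ge\frac3{16M^2}.\qquad∎$$

## C Proofs for Section 3

### C.1 Coordinates and the inductive hypothesis

Multiplying $\theta_t(s,\cdot)$ by a positive constant multiplies all later iterates at $s$ by that constant and changes no policy. For the analysis, we may therefore rescale to $\|\theta(s,\cdot)\|_2=1$ at the start of each stage. By orthogonality, this norm does not decrease within a stage.

For a pair $(s,a)$, define
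$$z_t=|\theta_t(s,a)|^q,\qquad w_t=d_t(s)\|\theta_t(s,\cdot)\|_p^q,\qquad b_t=-w_tA_t(s,a)/\delta .$$
Eq. (2) becomes
$$\theta_{t+1}(s,a)=\theta_t(s,a)\Big(1-\frac{h_tb_t}{z_t}\Big),\qquad z_{t+1}=z_t^{1-q}\,|z_t-h_tb_t|^q.\tag{3}$$
When $b_t>0$, put $v_t=z_t/b_t$, which is unaffected by rescaling. Let $\Phi(v,h)=v^{1-q}|v-h|^q$. If also $b_{t+1}>0$, then
$$v_{t+1}=\frac{b_t}{b_{t+1}}\,\Phi(v_t,h_t)=\frac{\xi_tb_t}{b_{t+1}}\,\Phi(v_t/\xi_t,\bar h_t).\tag{4}$$

**Lemma 2** (Good event). *With probability at least $1-\alpha$, the following hold in every stage.*

*(a) Every update satisfies $|\theta_{t+1}(s,a)|\ge\sigma^2|\theta_t(s,a)|$ for all pairs.*

*(b) At the start of Phase 3, no pair with $b>0$ has $v\in(g,\,gu_*^{-3}]$.*

*Proof.* Given the past, a nonzero coordinate is multiplied by $1-\xi_ty$ for a fixed number $y$. The event $|1-\xi_ty|<\sigma^2$ forces $y\ge1/2$ and confines $\xi_t$ to an interval of length at most $4\sigma^2$. Its probability is at most $4\sigma$. So (a) fails in a given stage with probability at most $4\sigma SKE\le1/E$.

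The intervals in (b) are disjoint for different $J$, and $J$ is independent of the past. So (b) fails with probability at most $SK/E$.

Since $S\le1/m$ and $X\ge2$, we have $(SK+1)/E\le\alpha/(k+2)^2$. Summing over $k$ completes the proof. ∎

We work on this event from now on. Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. In stage $k$, a pair is

- *bad* if $\Delta>4\delta$;
- *old* if $\Delta>8\delta$;
- *new* if it is bad but not old.

The hypothesis at the start of stage $k$ is
$$\|V^*-V_t\|_\infty\le\delta,\qquad v_t\le g_0\ \text{ for every old pair}.\tag{$\mathrm H_k$}$$
It holds for $k=0$, when there are no old pairs.

Call a time $t$ *regular* if $\|V^*-V_t\|_\infty\le2\delta$ and $\|\theta_t(s,\cdot)\|_2\le2$ for all $s$. We assume $(\mathrm H_k)$ and that all times in earlier stages, including their endpoints, were regular. We will prove that stage $k$ is regular throughout and ends with $(\mathrm H_{k+1})$.

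At a regular time, $|A_t+\Delta|\le2\delta$ and $z_t\le2$. The inequalities $\|x\|_2^p\le\|x\|_p^p\le K^{q/2}\|x\|_2^p$ give $w_t\in[m,W]$. Consequently,
$$|A_t|\le2^k\delta,\quad |b_t|\le2^kW\qquad\text{for all pairs},$$
$$|A_t|\le10\delta,\quad |b_t|\le10W\qquad\text{for pairs that are not old},\tag{5}$$
$$\Delta/2\le-A_t\le3\Delta/2,\quad b_t\ge2m\qquad\text{for bad pairs}.$$

After the first normalization, $|\theta_1(s,a)|\ge\pi_{\min}$. Each later rescaling divides by at most $2$. Lemmas 1(b) and 2(a) then give $|\theta_t(s,a)|\ge\pi_{\min}2^{-k}\sigma^{2E}$ in stage $k$. Hence, at regular times,
$$z_t\ge e^{-E^5}\ \text{ for all pairs},\qquad v_t\ge e^{-E^6}\ \text{ for bad pairs}.\tag{6}$$

### C.2 Synchronization

**Lemma 3.** *Let $u\in[\sigma,u_0]$, and let $\bar h_0,\dots,\bar h_n$ be the steps of $\mathsf B(u)$. Suppose $e^{-E^6}\le v_0\le u$ and*
$$v_{j+1}=e^{\zeta_j'}\,\Phi(e^{\zeta_j}v_j,\bar h_j),\qquad |\zeta_j|,|\zeta'_j|\le\zeta:=u^{3/4}.$$

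*(a) For $j\le n$, we have $v_0/R\le v_j\le Ru$. This uses only the first $j$ relations.*

*(b) We have $u^2\le v_{n+1}\le u^\omega$.*

*Proof.* For $j<n$ and $0<x<1/(1-q)$,
$$\Phi(u\lambda^jx,\bar h_j)=u\lambda^{j+1}F(x),\qquad F(x)=x^{1-q}\Big(\frac{1-(1-q)x}q\Big)^q .$$
The weighted AM–GM inequality gives $F\le1=F(1)$. Also $F(x)\ge x^{1-q}$ for $x\le1$.

Thus $f(\ell)=-\log F(e^{-\ell})$ is nonnegative and smooth near $0$, with $f(0)=f'(0)=0$, and $f(\ell)\le(1-q)\ell$ for $\ell\ge0$. So there is $c_1\in(0,1)$, depending only on $p$, such that
$$0\le f(\ell)\le\min\{(1-q)|\ell|,\ \ell^2/c_1\}\qquad\text{for all }\ell\ge-c_1.\tag{7}$$
Indeed, Taylor's theorem gives $f(\ell)\le(1-q)\ell^2/c_1$ on $[-c_1,c_1]$ for small $c_1$. For $\ell\ge c_1$, the linear bound implies the quadratic one.

**First part.** Put $\ell_j=\log(u\lambda^j/v_j)$. Then $0\le\ell_0\le E^6$ and $\ell_{j+1}=f(\ell_j-\zeta_j)-\zeta'_j$. Inductively $\ell_j\ge-\zeta$, so Eq. (7) applies because $2\zeta\le c_1$. Its linear bound gives
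$$-\zeta\le\ell_j,\qquad |\ell_j|\le(1-q)^j\ell_0+2\zeta/q .$$
Hence $v_0\lambda^je^{-2\zeta/q}\le v_j\le u\lambda^je^{\zeta}$, which proves (a).

**Second part.** The same estimate gives $|\ell_{n/2}|\le E^{-2}+2\zeta/q\le c_1/(4e)$. The quadratic bound in Eq. (7) gives
$$|\ell_{j+1}|\le2\ell_j^2/c_1+2\zeta\le\max\{4\ell_j^2/c_1,\ 4\zeta\}.$$
So $y_j=4|\ell_j|/c_1$ satisfies $y_{j+1}\le\max\{y_j^2,16\zeta/c_1\}$, with $y_{n/2}\le1/e$ and $16\zeta/c_1\le1$. Since $\exp(-2^{n/2})\le\sigma\le\zeta$, we obtain $|\ell_n|\le4\zeta$.

Let $x=e^{\zeta_n-\ell_n}$, so that $|\log x|\le5u^{3/4}$. Then
$$v_{n+1}=e^{\zeta_n'}\,u\lambda^n\,x^{1-q}\,|x-1-\sqrt u|^q,\qquad |x-1-\sqrt u|\in[\sqrt u/2,\,2\sqrt u].$$
Therefore $v_{n+1}/u^{1+q/2}\in[1/R,R]$. Since $R\le u^{-q/4}$, this proves (b). ∎

### C.3 Stability

**Lemma 4.** *Suppose every old pair has $z\le\tau$ at all times of the stage up to $t$. Then all times up to $t+1$ are regular, and for $j\le j'\le t+1$,*
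$$V_{j'}\ge V_j-\frac{(1-\gamma)\delta}{16\Sigma}\sum_{j\le i<j'}h_i.\tag{8}$$
*Moreover, for every bad pair and every $j\le t$,*
$$|\log(b_{j+1}/b_j)|\le Eh_j.\tag{9}$$

*Proof.* The first time is regular by $(\mathrm H_k)$. By induction, assume all times up to $t$ are regular. Fix a state and an update, suppress their indices, and mark updated quantities by primes. Define
$$D_a=|\theta'(a)-\theta(a)|=h|b||\theta(a)|^{p-1},\qquad \Gamma_a=(|\theta'(a)|^p-|\theta(a)|^p)A(a),$$
$$G=\sum_a\pi'(a)A(a),\qquad \chi=\frac{(1-\gamma)^2\delta h}{16\Sigma}\ \ge\ 100KW\beta^{2\nu}\delta h .$$
Since $\sum_a\pi(a)A(a)=0$, we have $\|\theta'\|_p^p\,G=\sum_a\Gamma_a$. Note also that $|\theta(a)|^{p-1}=z^\nu$.

**First part.** Say that an action *overshoots* if $hb>z$.

For an action that does not overshoot, $x=-hb/z$ is at least $-1$ and has the sign of $A(a)$. Since $|(1+x)^p-1|\ge|x|$,
$$\Gamma_a\ge|\theta(a)|^p|x||A(a)|\ge0,\qquad D_a^2\le\frac{hw}\delta\Gamma_a\le\frac\beta{10\delta}\Gamma_a.\tag{10}$$

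An overshooting action that is not old has $z<hb\le\beta$. An old action has $z^\nu\le4^{-k}\beta^\nu$. In both cases Eq. (5) gives
$$D_a\le10Wh\beta^\nu\le\beta^{1+\nu},\qquad D_a|A(a)|\le100Wh\beta^\nu\delta.\tag{11}$$
An overshooting action also has $|\theta'(a)|\le D_a$. Since $(1+\nu)(p-1)=\nu$, summing over overshooting actions gives
$$\sum\Gamma_a\ge-\sum D_a^p|A(a)|\ge-\chi,\qquad \sum D_a^2\le\frac\beta{10\delta}\chi.\tag{12}$$

Let $\Gamma\ge0$ be the sum of $\Gamma_a$ over the other actions. Because $\|\theta'\|_p\ge1$, we get $\Gamma\le\|\theta'\|_p^p(G+\chi)$. In particular, $G\ge-\chi$ at every state.

Let $P'$ be the transition matrix of $\pi'$. The Bellman equations give $V'-V=\sum_{i\ge0}(\gamma P')^iG$. Therefore
$$0\le G+\chi\le V'-V+\frac\chi{1-\gamma}.\tag{13}$$
Summing proves Eq. (8). By Lemma 1(c), the sum of $\chi/(1-\gamma)$ over the stage is at most $\delta/4$. So $\|V^*-V_{t+1}\|_\infty\le2\delta$.

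**Second part.** We have $\beta\le K^{-\psi}\le K^{-q/2}$ and $\|\theta'\|_p^p\le K^{q/2}\|\theta'\|_2^2$. By orthogonality and Eqs. (10) and (12),
$$\|\theta'\|_2^2-\|\theta\|_2^2=\sum_aD_a^2\le\frac{\beta(\Gamma+\chi)}{10\delta}\le\|\theta'\|_2^2\,\frac{G+2\chi}{10\delta}.$$
By Eq. (13) and $(\mathrm H_k)$, the nonnegative terms $G+2\chi$ up to time $t$ sum to at most $3\delta/2$. Multiplying the ratios $\|\theta\|_2^2/\|\theta'\|_2^2$ gives $\|\theta_{t+1}\|_2^{-2}\ge1-3/20$. So $t+1$ is regular.

**Third part.** Eqs. (5) and (11) give $D_a\le20Wh$ and $D_a|A(a)|\le200Wh\delta$ for every action. The function $|x|^p$ is $4$-Lipschitz on $[-2,2]$. Hence
$$\big|\|\theta'\|_p-\|\theta\|_p\big|\le20KWh,\qquad \|\pi'-\pi\|_1\le160KWh,\qquad |G|\le800KWh\delta .$$
We use $V'-V=(\mathrm{Id}-\gamma P')^{-1}G$ and $(d'-d)^\top=\gamma d^\top(P'-P)(\mathrm{Id}-\gamma P')^{-1}$. These identities give
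$$|A'-A|\le\frac{1600KWh\delta}{1-\gamma},\qquad |d'-d|\le\frac{160KWh}{1-\gamma}.$$
For a bad pair, the quantities $d$, $\|\theta\|_p$ and $|A|$ are at least $m$, $1$ and $2\delta$ at both times. Thus
$$|\log(b'/b)|\le\frac{1000KWh}{m(1-\gamma)}\le Eh.\qquad∎$$

**Lemma 5** (Guards). *The whole stage is regular, and Eqs. (8) and (9) hold throughout. For every bad pair:*

*(a) if $v\le u$ before an uninterrupted block $\mathsf B(u)$, then $v\le Ru$ during it and $v\le u^\omega$ after it;*

*(b) if $v\le g$ before a $g$-guarded step, then $v\le Rg$ during it and $v\le g$ after it.*

*Proof.* First consider any initial part of the stage on which the conclusions of Lemma 4 hold.

In a block at level $u$, the logarithmic errors in Eq. (4) are at most
$$ERu+2\sigma\le R^3u\le u^{3/4}.$$
Lemma 3 and Eq. (6) therefore give (a).

Applying (a) $i_0$ times shows that a $g$-guard ends with $v\le g^{2/(1-q)}$. For the main step, $h\le1$ gives $\Phi(v,h)\le v^{1-q}\le g^2$. Eq. (5) gives $b/b'\le3W/m\le1/g$. So $v'\le g$, which proves (b).

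Now we induct on time. Old pairs start with $v\le g_0$, and so with $z\le\tau$. Suppose they have $z\le\tau$ up to time $t$. By Lemma 4, statements (a) and (b) are valid up to time $t+1$. Apply (b) in Phases 1–3 and (a) in Phase 4, using $g_0\le g\le u_*$. This gives $v_{t+1}\le Ru_*$ for every old pair. Hence $z_{t+1}\le2^kWRu_*\le\tau$, which closes the induction. ∎

### C.4 Halving the error

**Lemma 6.** *At the end of the stage, $\|V^*-V\|_\infty\le\delta/2$.*

*Proof.* Put $\delta_1=(1-\gamma)\delta/16$, and let $[t_0,t_1]$ be a window. By Eq. (8), no value falls by more than $\delta_1$ over any part of the window. We claim that
$$V_{t_1}(s)\ge Q_{t_0}(s,a)-3\delta_1\qquad\text{for all }(s,a).\tag{14}$$

Suppose this fails for some pair. Then, throughout the window,
$$A_t(s,a)\ge(Q_{t_0}(s,a)-\delta_1)-(V_{t_1}(s)+\delta_1)>\delta_1.$$
So $z$ never decreases. By Eq. (3), each main step gives
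$$z'\ge z^{1-q}(z+y)^q,\qquad y=Hm(1-\gamma)/32 .$$
In particular, $\log(y/z')\le(1-q)\log(y/z)$. By Eq. (6), we have $z\ge y/2$ after $n$ main steps, and $n\le1/H\le N/2$.

For $0\le x\le2$, we have $(1+x)^q\ge1+qx/3$. So every later main step adds at least $qy/3$ to $z$. The window then ends with $z\ge Nqy/6\ge200/96>2$, contradicting regularity. This proves Eq. (14).

Applying Eq. (14) to optimal actions gives
$$\|V^*-V_{t_1}\|_\infty\le\gamma\|V^*-V_{t_0}\|_\infty+3\delta_1 .$$
After Phase 1, the error is therefore at most $(e^{-2}+3/16)\delta$. By Eq. (8), the remaining phases add at most $\delta/16$. The total is below $\delta/2$. ∎

### C.5 Suppressing the new pairs

**Lemma 7.** *At the end of the stage, every bad pair has $v\le\sigma$.*

*Proof.* **Phases 1 and 2.** Fix a new pair, so that $b\in[2m,10W]$. If $z\ge hb$, the AM–GM inequality in Eq. (3) gives $z'\le z-qhb$. Otherwise,
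$$z'\le q^q(1-q)^{1-q}\,hb\le(1-2q(1-q))\,hb .$$
In particular, $z'\le\max(z,hb)$.

Each guard in these phases is shorter than its main step. A guarded step of nominal size $\bar h$ therefore takes $z$ to at most
$$\max\{z-qm\bar h,\ (1-\rho)\,10W\bar h\}.$$
Since $NqmH>2$, Phase 1 ends with $z\le10WH$. Inductively, $z\le10WH_j$ after $j$ guarded steps of Phase 2. So Phase 2 ends with $z\le2mu_0$, and hence with $v\le u_0$.

**Phase 3.** A bad pair that starts this phase with $v\le g$ also ends it with $v\le g$, by Lemma 5(b). This includes all old pairs. By Lemma 2(b), every other bad pair starts with
$$gu_*^{-3}<v\le u_0.$$
We show that the guards barely affect such a pair.

Suppose a guard starts with $v\ge gu_*^{-2}$. Its length is at most $Rg$. While $v\ge gu_*^{-2}/2$, we have $h/v\le2Ru_*^2\le1/2$. By Eqs. (4) and (9), each step then changes $\log v$ by at most $Eh+2h/v$. The total change is at most
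$$ERg+4Ru_*^2\le u_*<\log2 .$$
So the lower bound on $v$ persists, and the whole guard changes $\log v$ by at most $u_*$.

Now let $u=u_i$ with $i<I$, and suppose the guarded version of $\mathsf B(u)$ starts with $gu_*^{-3}\le v\le u$. As long as each guard starts with $v\ge gu_*^{-2}$, the values of $v$ between guarded steps satisfy the recursion of Lemma 3, with
$$|\zeta_j|\le u_*+2\sigma\le u^{3/4},\qquad |\zeta'_j|\le ERu+2\sigma\le u^{3/4}.$$
Lemma 3(a) shows that the next guard starts with $v\ge gu_*^{-3}/R\ge gu_*^{-2}$. By induction, the recursion holds for the whole block. Lemma 3(b) then gives
$$gu_*^{-3}\le u^2\le v\le u_{i+1}$$
at its end, which is the starting condition for the next block. Phase 3 therefore ends with $v\le u_*$ for every bad pair.

**Phase 4.** Repeated use of Lemma 5(a) gives $v\le\sigma$. ∎

### C.6 Proof of Theorem 2

The old pairs of stage $k+1$ are the bad pairs of stage $k$. Passing to the next stage halves $\delta$, and hence halves each $v$. Write $E_k$ for the value of $E$ in stage $k$. Since $(k+2)X\ge4$, we have $E_{k+1}^2\le E_k^3$. So the value of $\sigma$ in stage $k$ is at most the value of $g_0$ in stage $k+1$. Lemmas 6 and 7 therefore give $(\mathrm H_{k+1})$.

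By induction, on the event of Lemma 2, every iterate of stage $k$ satisfies
$$\|V^*-V_t\|_\infty\le\frac{2^{1-k}}{1-\gamma}.$$
All iterates from stage $k_\epsilon=\lceil\log_2\frac2{(1-\gamma)\epsilon}\rceil$ onward are thus $\epsilon$-optimal. In each earlier stage, $L$ is at most $\Lambda$ times a constant depending only on $p$. By Lemma 1(b), these stages contain fewer than $C_p(\kappa\Lambda^2+\Lambda^3)\log\frac4{(1-\gamma)\epsilon}$ steps in total. ∎
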